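# THE RANGE OF THE LINEAR EXCHANGE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Which excess demand functions can a linear exchange model imitate, if it may contain additional goods whose markets clear out of sight? It is shown that a continuous excess demand function can be so approximated, uniformly on compact sets of positive prices, exactly when it satisfies a family of inequalities given by the concave, homogeneous, supermodular functions. The inequalities imply gross substitutability, and with at most three visible goods they are equivalent to it. With four or more they are strictly stronger: a single trader with homothetic utility and gross substitute demand can violate them.

## 2. The Model

Let $e=(1,\dots,1)$, let $1_S$ be the indicator of $S$, and let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

An *excess demand function* is a continuous map $Z:\mathbb R^n_{++}\to\mathbb R^n$, homogeneous of degree zero, with $p\cdot Z(p)=0$. It has *gross substitutes* if $Z_j$ is nondecreasing in $p_l$ for $l\ne j$. We write $f_j(p)=p_jZ_j(p)$.

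As in Eaves [7], a *linear model* $M=(W,U)$ is a pair of nonnegative $m\times N$ matrices. Their rows $w_i$ and $u_i$, assumed nonzero, are the endowment and utility of trader $i$. We take $N\ge n$, and call goods $1,\dots,n$ *visible* and the others *hidden*.

A *state* of $M$ is a positive price $N$-vector $\pi$ together with expenditures $q_{ij}\ge0$ such that

(a) $\sum_j q_{ij}=w_i\cdot\pi$;

(b) $q_{ij}>0$ only if $\pi_j=\lambda_iu_{ij}$, where $\lambda_i=\min\{\pi_l/u_{il}:u_{il}>0\}$.

Thus every trader maximizes utility, but markets need not clear. The *excess* of good $j$ is $g_j=\sum_i(q_{ij}-w_{ij}\pi_j)$, and the excesses sum to zero. Let $Z_M(p)$ be the set of vectors $(g_1/p_1,\dots,g_n/p_n)$ arising from states with visible prices $p$ and zero excess for every hidden good.

Call $Z$ *attainable* if for every compact $C\subset\mathbb R^n_{++}$ and every $\varepsilon>0$ there is a linear model $M$ such that, for all $p\in C$, the set $Z_M(p)$ is nonempty and lies within $\varepsilon$ of $Z(p)$.

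## 3. Range of the Model

An *index* is a function $\varphi:\mathbb R^K_{++}\to\mathbb R$ that is concave, homogeneous of degree one, and supermodular, the last meaning

$$\varphi(A\vee B)+\varphi(A\wedge B)\ge\varphi(A)+\varphi(B).$$

The minimum and the geometric mean are examples. A *supergradient* at $A$ is a vector $\xi$ with $\xi\cdot B\ge\varphi(B)$ for all $B$, and equality at $B=A$. If $\varphi$ is smooth, its partial derivatives $\varphi_k$ are homogeneous of degree zero, and

$$A\cdot\nabla\varphi(B)\ge A\cdot\nabla\varphi(A)\quad\text{for all }A,B,\tag{1}$$

$$\varphi_k(B)\ge\varphi_k(A)\quad\text{if }B\ge A\text{ and }B_k=A_k.\tag{2}$$

Given price vectors $p^1,\dots,p^K$, define the *profiles* of good $j$ by

$$P_j=(p^1_j,\dots,p^K_j),\qquad F_j=(f_j(p^1),\dots,f_j(p^K)).$$

We say that $Z$ satisfies $(*)$ if

$$\sum_{j=1}^n\xi_j\cdot F_j\ge0\tag{$*$}$$

for every $K$, all $p^1,\dots,p^K$, every index $\varphi$, and all supergradients $\xi_j$ of $\varphi$ at $P_j$.

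To interpret this, run the price adjustment $\dot p_j=p_jZ_j(p)$ from $K$ starting points at once. For smooth $\varphi$, condition $(*)$ says that $\sum_j\varphi(P_j)$ never decreases.

Gross substitutability follows from the single index $\min(A_1,A_2)$. If $p^2\ge p^1$ and $p^2_j=p^1_j$, take $\xi_j=(0,1)$ and $\xi_l=(1,0)$ for $l\ne j$. Then $(*)$ reads $f_j(p^2)\ge f_j(p^1)$.

<u>Lemma 1</u>: If $(*)$ holds for all smooth indices, it holds for all indices.

<u>Proof</u>: Given $\varphi$, let $\varphi^\eta(A)$ be the expectation of $\varphi(\Theta_1A_1,\dots,\Theta_KA_K)$, where $\Theta$ has a smooth density supported in $[1-\eta,1+\eta]^K$ and $\eta<1/2$. These are smooth indices. They converge to $\varphi$ as $\eta\to0$, and their gradients are locally bounded uniformly in $\eta$.

For small $s\ge0$ the vectors $P_j+sF_j$ are the profiles of $K$ positive price vectors. The corresponding excess profiles $F_j(s)$ tend to $F_j$ as $s\to0$. Applying $(*)$ at these prices gives

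$$\sum_j\big[\varphi^\eta(P_j+tF_j)-\varphi^\eta(P_j)\big]\ge\int_0^t\sum_j\nabla\varphi^\eta(P_j+sF_j)\cdot(F_j-F_j(s))\,ds .$$

The right side is $o(t)$ uniformly in $\eta$. As $\eta\to0$, the left side tends to a number at most $t\sum_j\xi_j\cdot F_j$. Divide by $t$ and let $t\to0$. ∎

<u>Lemma 2</u>: Let two states of a linear model have prices $\pi,\pi'$ and excesses $g,g'$. If $S=\{j:\pi'_j\le\pi_j\}$, then $\sum_{S}g'_j\ge\sum_Sg_j$.

<u>Proof</u>: We compare the contributions of trader $i$ to the two sums. Suppose she buys some $j\in S$ at $\pi$. For $l\notin S$ with $u_{il}>0$,

$$\pi'_j/u_{ij}\le\pi_j/u_{ij}\le\pi_l/u_{il}<\pi'_l/u_{il}.$$

So at $\pi'$ she spends everything in $S$ and contributes $\sum_{l\notin S}w_{il}\pi'_l$. At $\pi$ she contributes at most $\sum_{l\notin S}w_{il}\pi_l$, which is no larger.

If she buys nothing in $S$ at $\pi$, she contributes $-\sum_Sw_{ij}\pi_j$ there. At $\pi'$ she contributes at least $-\sum_Sw_{ij}\pi'_j$, which is no smaller. ∎

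<u>Theorem 1</u>: An excess demand function is attainable if and only if it satisfies $(*)$.

<u>Proof</u>: *Necessity.* Take $K$ states of a linear model and a smooth index $\varphi$. Let $P_j$ and $G_j$ be the price and excess profiles of all $N$ goods, and let $\Lambda_i=(\lambda^1_i,\dots,\lambda^K_i)$. If $q^k_{ij}>0$, then $P_j/u_{ij}\ge\Lambda_i$ with equality in coordinate $k$. Hence, by (2),

$$\sum_kq^k_{ij}\varphi_k(P_j)\ge\sum_kq^k_{ij}\varphi_k(\Lambda_i).\tag{3}$$

Summing over $j$ and using (a) and (1),

$$\sum_{j,k}q^k_{ij}\varphi_k(P_j)\ge\sum_jw_{ij}P_j\cdot\nabla\varphi(\Lambda_i)\ge\sum_jw_{ij}P_j\cdot\nabla\varphi(P_j).$$

Summing over $i$ gives $\sum_{j=1}^N\nabla\varphi(P_j)\cdot G_j\ge0$. If $Z$ is attainable, the model and states can be chosen with any prescribed visible prices, with $G_j=0$ for hidden $j$, and with $G_j$ arbitrarily near $F_j$ for visible $j$. Thus $(*)$ holds for smooth indices, and Lemma 1 applies.

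*Sufficiency.* Assume $(*)$. We fit finitely many price vectors, then arrange that the hidden markets can always clear, and then control the remaining prices.

*Step 1.* Let $p^1,\dots,p^K$ have pairwise nonproportional profiles $P_1,\dots,P_n$, and let $\varepsilon>0$. We construct a model and $K$ states with these visible prices such that

$$\sum_{j\le n}|G_j-F_j|_1+\sum_{j>n}|G_j|_1<\varepsilon.\tag{4}$$

Consider the Banach space of absolutely summable $\mathbb R^K$-valued functions on the set of rays of $\mathbb R^K_{++}$. Write $v[A]$ for the function equal to $v$ at the ray through $A$ and zero elsewhere. Let $\mathcal C$ be the convex cone generated by the following elements, where $A$ and $B$ lie on different rays:

(i) $A[B]-A[A]$;

(ii) $v[B]-v[A]$, where $B\ge A$, $B_k=A_k$, and $v=A_k1_{\{k\}}$.

Every element of $\mathcal C$ lists the excess profiles of $K$ states of some model. To see this, take the visible goods with profiles $P_j$. Add a hidden good for each other ray that occurs, with any point of that ray as its price profile. A generator with coefficient $c>0$, with $A=\alpha P_j$ and $B=\beta P_l$, is represented by a trader who owns $c\alpha$ units of good $j$.

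In case (i) she desires only good $l$. In case (ii) her utilities are $1/\alpha$ for $j$ and $1/\beta$ for $l$. She buys $l$ in state $k$ and keeps her endowment in the other states, which is consistent with (b).

It therefore suffices to show that $\tau=\sum_jF_j[P_j]$ lies in the closure of $\mathcal C$. If it does not, the Hahn–Banach theorem gives a continuous functional that is nonnegative on $\mathcal C$ and negative at $\tau$. This functional is a bounded map $\xi:\mathbb R^K_{++}\to\mathbb R^K$, constant on rays, which satisfies (1) and (2) in place of $\nabla\varphi$ and has $\sum_j\xi(P_j)\cdot F_j<0$. Put

$$\varphi(A)=A\cdot\xi(A)=\min_BA\cdot\xi(B).$$

Then $\varphi$ is concave and homogeneous, with supergradient $\xi(A)$ at $A$.

Given $A$ and $B$, let $D=A-A\wedge B=A\vee B-B$. The vector $B+tD$ dominates $A\wedge B+tD$ and agrees with it on the support of $D$. By (2),

$$\varphi(A\vee B)-\varphi(B)=\int_0^1D\cdot\xi(B+tD)\,dt\ge\int_0^1D\cdot\xi(A\wedge B+tD)\,dt=\varphi(A)-\varphi(A\wedge B).$$

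So $\varphi$ is an index, contradicting $(*)$.

*Step 2.* Add a trader who owns and desires only good 1. For each hidden good $l$, add a trader who owns only good 1 and desires only $l$, and another who owns only $l$ and desires only good 1. If their endowments are small, (4) persists. We claim that $Z_M(p)$ is now nonempty for every $p>0$.

Merge the visible goods into one good, money. Trader $i$ owns $\sum_{j\le n}w_{ij}p_j$ units of money and has utility $\max_{j\le n}u_{ij}/p_j$ per unit. Every good of the merged model is owned, and every trader owns something. For such a model, Theorems 1 and 2 of [7] give either an equilibrium with positive prices, or a nonempty proper set of goods whose owners desire only goods in that set.

The added traders exclude the second alternative. A set of this kind containing a hidden good contains money, and one containing money contains every good. So take an equilibrium in which money has price one. Assign each trader's expenditure on money to a visible good maximizing $u_{ij}/p_j$. This gives a state of $M$ with visible prices $p$ and cleared hidden markets.

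*Step 3.* Fix $C$ and $\varepsilon$. For each $p\in C$ and $j\le n$ there is a $p'$ near $p$ such that, with $c=p_j/p'_j$,

$$c<2,\qquad cp'_l>p_l\ \ (l\ne j),\qquad cf_j(p')<f_j(p)+\varepsilon .$$

For fixed $p'$ these conditions are open in $p$, so a finite list of vectors $p'$ serves all $p\in C$ and all $j$. Append $e$ and $(1,2,\dots,n)$ to make the profiles nonproportional, and build $M$ by Steps 1 and 2.

Take any state with visible prices $p\in C$, cleared hidden markets, and excesses $g$. Given $j$, compare it with the state constructed for $p'$, with prices and expenditures multiplied by $c$. The only visible good in the set $S$ of Lemma 2 is $j$. By that lemma and (4),

$$g_j\le c\,(f_j(p')+\varepsilon)<f_j(p)+3\varepsilon .$$

Both $g_j$ and $f_j(p)$ sum to zero over $j\le n$. Hence $|g_j-f_j(p)|\le3n\varepsilon$ for all $j\le n$. Prices in $C$ are bounded away from zero, so $Z$ is attainable. ∎

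The theorem covers the familiar gross substitute economies. Call a trader *separable* if her endowment is nonzero and her utility is $\sum_{j\in J}v_j(x_j)$ for some nonempty $J$, where on $(0,\infty)$ each $v_j'$ is positive and strictly decreasing and $xv'_j(x)$ is nondecreasing. This includes Cobb–Douglas utilities and CES utilities with finite elasticity greater than one.

<u>Corollary</u>: The excess demand of finitely many separable traders is attainable. Admitting separable traders into the approximating models does not enlarge the attainable class.

<u>Proof</u>: Both statements follow from Theorem 1 and its necessity argument once (3) is shown for a separable trader. Let $1/\lambda$ be her marginal utility of income. She spends $\lambda s_j(p_j/\lambda)$ on good $j\in J$. Here $s_j(\theta)=xv_j'(x)$ when $v'_j(x)=\theta$, and $s_j(\theta)=0$ when $\theta\ge v'_j(0+)$.

The function $s_j$ is nonnegative and nonincreasing. So her expenditures on $j$ in $K$ states form a nonnegative combination of vectors $(\lambda^k1_S(k))_k$, with $S=\{k:p_j^k\le\theta\lambda^k\}$. For each such $S$, (2) and (1) give

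$$\sum_{k\in S}\lambda^k\varphi_k(P_j)+\sum_{k\notin S}\lambda^k\varphi_k(\Lambda)\ge\Lambda\cdot\nabla\varphi\big(\Lambda\wedge(P_j/\theta)\big)\ge\Lambda\cdot\nabla\varphi(\Lambda).$$

Cancelling the terms with $k\notin S$ and taking the combination yields (3). ∎

## 4. Three Goods

<u>Theorem 2</u>: For $n\le3$, an excess demand function is attainable if and only if it has gross substitutes.

<u>Proof</u>: We have seen that $(*)$ implies gross substitutes, so it remains to prove the converse. Adding goods with zero excess demand, we may assume $n=3$. By Lemma 1 we may assume $\varphi$ smooth. Rescaling the arguments of an index gives another index, so we may assume $p^k_1=1$. By continuity it suffices to treat

$$p^k=p(x_k,y_k),\qquad\text{where}\quad p(x,y)=(1,r^x,r^y),$$

with $r>1$ and integers $x_k,y_k$ in some interval $[-R,R]$, $R\ge1$.

We shall find one finitely supported function $\mu:\mathbb Z^2\to\mathbb R$ such that

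$$\nabla\varphi(P_j)\cdot F_j\ge\sum_{x,y}\mu(x,y)f_j(p(x,y)),\qquad j=1,2,3.\tag{5}$$

Since $f_1+f_2+f_3=0$, adding these inequalities gives $(*)$.

*Step 1: construction of $\mu$.* For $h:\mathbb Z^2\to\mathbb Z$ put

$$H(h)=\varphi\big(r^{h(x_1,y_1)},\dots,r^{h(x_K,y_K)}\big).$$

For integers $s,t$ let

$$b_{s,t}=0\vee\big((x-s)\wedge(y-t)\big),\qquad Q(s,t)=\{x>s,\ y>t\}.$$

A function $b_{s,t}$ plus an integer constant will be called *basic*. We have $1\vee b_{s,t}=1+b_{s+1,t+1}$, and therefore

$$r\cdot r^{b_{s+1,t+1}}-r^{b_{s,t}}=(r-1)(1-1_{Q(s,t)}).\tag{6}$$

Define $c(s,t)$ by

$$rH(b_{s+1,t+1})-H(b_{s,t})=(r-1)\big(H(0)-c(s,t)\big).\tag{7}$$

If $s\ge R$ or $t\ge R$, then $c(s,t)=0$. If $s,t<-R$, then $c(s,t)=H(0)$. If $s<-3R$ and $t\ge-R$, then $b_{s,t}$ and $b_{s+1,t+1}$ do not depend on $s$ at the points $(x_k,y_k)$. So for every $t$, the value $c(s,t)$ is independent of $s$ when $s<-3R$. The same holds with $s$ and $t$ exchanged. It follows that

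$$\mu(x,y)=c(x-1,y-1)-c(x,y-1)-c(x-1,y)+c(x,y)$$

vanishes outside the box $\Omega=[-3R,3R]^2$. Its sum over $Q(s,t)$ is $c(s,t)$, and its total sum is $H(0)$. Put

$$\sigma(h)=H(h)-\sum_{x,y}\mu(x,y)\,r^{h(x,y)}.$$

Then $\sigma$ is supermodular and depends only on the restriction of $h$ to $\Omega$. Also $\sigma(0)=0$ and $\sigma(h+1)=r\sigma(h)$.

By (6) and (7), $\sigma(b_{s,t})=r\sigma(b_{s+1,t+1})$. Since $b_{s+i,t+i}$ vanishes on $\Omega$ for large $i$, we conclude that $\sigma$ vanishes on all basic functions.

Call $h$ *admissible* if $\sigma(h)\ge0$. Adding a constant preserves admissibility, and supermodularity gives the following rule.

> If $h$ is admissible, $b$ is basic, and one of $h\vee b$ and $h\wedge b$ is basic, then the other is admissible.

Let $\ell_1=0$, $\ell_2=x$, $\ell_3=y$, so that $p_j=r^{\ell_j}$. Each $\ell_j$ agrees on $\Omega$ with a basic function, so $\sigma(\ell_j)=0$.

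We claim that $\ell_j+1_E$ is admissible for every level set $E=\{(x,y):Z_j(p(x,y))\ge\theta\}$. This is clear if $E$ misses or contains $\Omega$, so we exclude those cases.

*Step 2: the claim for $j=1$.* By gross substitutes, $E$ is closed under increasing $x$ or $y$. On $\Omega$ it therefore agrees with a union of quadrants $Q(s_i,t_i)$, with $s_1<\dots<s_L$ and $t_1>\dots>t_L$. Let $E_i$ be the union of the first $i$ of them, and put

$$z_{i,s}=1_{E_i}\vee b_{s,t_i}\qquad(s\ge s_i).$$

The function $z_{1,s_1}$ is basic. Suppose $z_{i,s_i}$ is admissible. With the basic function $b=1\vee b_{s,t_i}$ we have

$$z_{i,s_i}\vee b=1\vee b_{s_i,t_i},\qquad z_{i,s_i}\wedge b=z_{i,s}.$$

So $z_{i,s}$ is admissible for all $s\ge s_i$.

If $i<L$, take $s=s_{i+1}$ and $b=b_{s,t_{i+1}}$. Since $E_i\cap Q(s,t_{i+1})=Q(s,t_i)$,

$$z_{i,s}\wedge b=b_{s,t_i},\qquad z_{i,s}\vee b=z_{i+1,s}.$$

So $z_{i+1,s_{i+1}}$ is admissible. By induction every $z_{L,s}$ is admissible, and for large $s$ it agrees with $1_E$ on $\Omega$.

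*Step 3: the claim for $j=2,3$.* By symmetry take $j=2$. Raising $p_3$ or $p_1$ shows that $E$ is closed under translation by $(0,1)$ and by $(-1,-1)$, and hence by $(-1,0)$. Thus

$$E=\{x\le\psi(y)\},\qquad\psi(y+1)-\psi(y)\in\{0,1\},$$

for some $\psi:\mathbb Z\to\mathbb Z$. Changing $E$ only outside $\Omega$, we may assume that the increments of $\psi$ alternate between 0 and 1 for $y<-3R$. Put

$$h=x-1+1_E,\qquad z_t=0\vee\big((h-\psi(t))\wedge(y-t)\big).$$

On $\Omega$ we have $z_t=0$ for large $t$, and $z_t=h-\psi(t)$ for very negative $t$. It therefore suffices to show that $z_{t-1}$ is admissible whenever $z_t$ is. Write $s=\psi(t)$.

Suppose $\psi(t-1)=s$, and take $b=b_{s+1,t-1}$. Since $h\ge x-1$, we have $z_t\wedge b=b_{s+1,t}$ and $z_t\vee b\le z_{t-1}$. At a point where $z_{t-1}>z_t$, we have $h-s\ge y-t+1\ge1$. There

$$x\ge h>s+y-t\ge\psi(y),$$

so $h=x-1$ and $b=z_{t-1}$. Thus $z_t\vee b=z_{t-1}$, and the rule applies.

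Suppose $\psi(t-1)=s-1$, and take $b=b_{s-1,t-1}-1$. Since $h\le x$, we have $z_t\vee b=b_{s,t}$. We check that $z_t\wedge b=z_{t-1}-1$.

- Where $(h-s)\wedge(y-t)\ge0$, both sides equal this minimum.
- Where $y<t$, both sides equal $-1$.
- Elsewhere $h<s\le\psi(y)$, which forces $h=x$, and again both sides equal $-1$.

The rule applies, and the claim is proved.

*Step 4.* The claim, the equation $\sigma(\ell_j)=0$, and the concavity of $\varphi$ give

$$0\le\frac{\sigma(\ell_j+1_E)-\sigma(\ell_j)}{r-1}\le\sum_{k:(x_k,y_k)\in E}\varphi_k(P_j)\,p^k_j-\sum_{(x,y)\in E}\mu(x,y)\,p_j(x,y).$$

For $E=\mathbb Z^2$ the right side is $\sigma(\ell_j)=0$, by Euler's identity. On the finite set $\Omega$, the function $Z_j(p(x,y))$ is a constant plus a nonnegative combination of indicators of its level sets. Taking that combination yields (5). ∎

## 5. An Example

Take four goods and write $12$ for $\{1,2\}$, and so on. Define a set function $\beta$ as follows.

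| $S$ | at most one good | $34$ | other pairs | triples | $1234$ |
|---|---|---|---|---|---|
| $\beta(S)$ | 0 | 0 | 1 | 2 | 4 |

Inspection shows that $\beta$ is supermodular. With $b(S)=\sum_{j\in S}b_j$, let

$$\mathcal B=\{b\in\mathbb R^4:\ b(1234)=4,\ b(S)\ge\beta(S)\text{ for all }S\}\subset[0,2]^4 .$$

Let $\eta=10^{-6}$, and let $b(x)$ be the point of $\mathcal B$ nearest to $-x/\eta$. Define

$$Z_j(p)=\frac{(e\cdot p)\,b_j(\log p)}{4p_j}-1 .$$

<u>Theorem 3</u>: This function has gross substitutes, and it is the excess demand of one trader with a concave homogeneous utility. It is not attainable. The same holds for every $n>4$ on adding goods with zero excess demand.

<u>Proof</u>: *Step 1: the trader.* Let $V(x)=\min_{b\in\mathcal B}b\cdot x$. The greedy formula for a supermodular set function (see Lovász [12]) states that, for any $\theta_0\le\min_j x_j$,

$$V(x)=4\theta_0+\int_{\theta_0}^\infty\beta(\{j:x_j>\theta\})\,d\theta .$$

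Hence $V$ is supermodular. The same integral with $b$ in place of $\beta$ gives $b\cdot x$. So every minimizer has $b(S)=\beta(S)$ on each set $S=\{j:x_j>\theta\}$.

With Euclidean norms, put

$$V_\eta(x)=\min_{b\in\mathcal B}\Big(b\cdot x+\frac\eta2|b|^2\Big)=\max_y\Big(V(y)-\frac{|x-y|^2}{2\eta}\Big).$$

The two expressions agree by the minimax theorem. The first shows that $\nabla V_\eta=b(x)$. The second shows that $V_\eta$ is supermodular, because any sum $d$ of convex functions of single coordinates satisfies

$$d(x\vee x'-y\vee y')+d(x\wedge x'-y\wedge y')\le d(x-y)+d(x'-y').\tag{8}$$

So $b_j(x)$ is nondecreasing in $x_l$ for $l\ne j$. It is also nonnegative, continuous, and unchanged when a multiple of $e$ is added to $x$. Thus $Z$ is an excess demand function with gross substitutes.

The function $c(p)=\exp(V_\eta(\log p)/4)$ is a minimum of Cobb–Douglas functions, so it is concave and homogeneous of degree one. It is the unit expenditure function of the utility $u(z)=\inf_pp\cdot z/c(p)$. A trader with this utility and endowment $e$ demands $(e\cdot p)\nabla c(p)/c(p)=Z(p)+e$.

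We need some values of $Z$. First, $b(0)=e$, so $Z(e)=0$. Second, $b(x)$ minimizes the linear function $b\mapsto b\cdot(x+\eta b(x))$ on $\mathcal B$. If $x$ is a multiple of $1_S$ with coefficient above $2\eta$, then $S$ is an upper level set of $x+\eta b(x)$, and the coordinates of $b(x)$ in $S$ sum to $\beta(S)$. Therefore, for $\theta\ge10^{-5}$,

$$\sum_{j\in S}f_j(e+\theta1_S)=\Big(1+\frac{\theta|S|}4\Big)\beta(S)-(1+\theta)|S|.\tag{9}$$

*Step 2: a monotone map.* Let $S$ and $T$ range over

$$\mathcal S=\{12,13,14,23,24\},\qquad\mathcal T=\{1,2,34,123,124\}.$$

Define $\Phi:\{0,1\}^{\mathcal S}\to\{0,1\}^{\mathcal T}$ by the following table.

| | $y_{12}=0$ | $y_{12}=1$ |
|---|---|---|
| $\Phi_1$ | $y_{13}y_{14}y_{23}y_{24}$ | $y_{13}y_{14}$ |
| $\Phi_2$ | $0$ | $y_{23}y_{24}$ |
| $\Phi_{34}$ | $y_{13}y_{23}\vee y_{14}y_{24}$ | $(y_{13}\vee y_{14})(y_{23}\vee y_{24})$ |
| $\Phi_{123}$ | $y_{13}\vee y_{23}$ | $1$ |
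| $\Phi_{124}$ | $y_{14}\vee y_{24}$ | $y_{13}\vee y_{14}\vee y_{23}\vee y_{24}$ |

Each $\Phi_T$ is nondecreasing. Three uses, in either column, of the Boolean identity $y+y'=yy'+(y\vee y')$ show that $\sum_T\Phi_T=\sum_Sy_S$. For each good $j$, the map sends $(1_S(j))_S$ to $(1_T(j))_T$.

Extend $\Phi$ multilinearly to the unit cube. Then $\partial_S\Phi_T\ge0$ and $\sum_T\partial_S\Phi_T=1$.

*Step 3: an index.* Let $\delta=10^{-2}$, $\varepsilon=10^{-5}$, and $\kappa=1.01$. Use ten variables $a_T=1+\varepsilon x_T$ and $a_S=1+\delta y_S$, with $x_T,y_S\in[0,1]$. On this box define

$$\Gamma(a)=\varepsilon\delta\sum_Tx_T\Phi_T(y)+\varepsilon\delta\sum_{\{S,S'\}}y_Sy_{S'}-\frac{\kappa\delta^2}2\sum_Sy_S^2-3\varepsilon^2\sum_Tx_T^2,$$

where the second sum is over unordered pairs of distinct sets. The second derivatives with respect to $a$ satisfy

$$\Gamma_{TT}=-6,\quad\Gamma_{SS}=-\kappa,\quad\Gamma_{TT'}=0,\quad\Gamma_{TS}=\partial_S\Phi_T,\quad0\le\Gamma_{SS'}\le2\varepsilon/\delta .$$

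For the last bound, note that $\sum_Tx_T\partial_S\Phi_T$ lies in $[0,1]$ and is affine in $y_{S'}$, so its slope lies in $[-1,1]$. With $l$ ranging over all ten variables, it follows that

$$\sum_l\Gamma_{Tl}a_l\le-6+5(1+\delta)<0,$$

$$\sum_l\Gamma_{Sl}a_l\le-\kappa+(1+\varepsilon)+8(\varepsilon/\delta)(1+\delta)<0 .$$

Let $D\subset\mathbb R^{11}_{++}$ be the cone of points $A=A_0(1,a)$ with $a$ in the box. It is convex and closed under $\vee$ and $\wedge$. Put $\chi(A)=A_0\Gamma(a)$. For $k,l\neq0$,

$$\chi_{kl}=\Gamma_{kl}/A_0,\qquad\chi_{0k}=-\sum_l\Gamma_{kl}a_l/A_0 .$$

So all mixed second derivatives of $\chi$ are nonnegative on $D$. Integrating over the parallelogram with vertices $A\wedge B$, $A$, $B$, $A\vee B$ shows that $\chi$ is supermodular on $D$. It is also concave on $D$, since homogeneity gives

$$\sum_{k,l}\chi_{kl}v_kv_l=-\sum_{k<l}\chi_{kl}A_kA_l\Big(\frac{v_k}{A_k}-\frac{v_l}{A_l}\Big)^2\le0 .$$

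Let $L$ bound the absolute values of the first derivatives of $\chi$ on $D$, and put

$$\varphi(A)=\sup_{B\in D}\big(\chi(B)-L|A-B|_1\big).$$

For $P\in D$ we have $\chi(B)\le\nabla\chi(P)\cdot B$ on $D$. Hence $\varphi(A)\le\nabla\chi(P)\cdot A$ for all $A$, with equality at $A=P$. The function $\varphi$ is thus finite. It is concave and homogeneous, and it is supermodular by (8). So it is an index, with supergradient $\nabla\chi(P)$ at each $P\in D$.

*Step 4: the violation.* Take the eleven price vectors

$$p^0=e,\qquad p^T=e+\varepsilon1_T,\qquad p^S=e+\delta1_S .$$

The profile $P_j$ lies in $D$, with $A_0=1$, $x_T=1_T(j)$, and $y_S=1_S(j)$. By Step 2, the vector $\xi_j=\nabla\chi(P_j)$ has coordinates

$$\xi_{jT}=(\delta-6\varepsilon)1_T(j),\qquad\xi_{jS}=-\kappa\delta\,1_S(j)+\rho_{jS},\qquad0\le\rho_{jS}\le5\varepsilon .$$

The vector $p^0$ contributes nothing to $(*)$. By (9),

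$$\sum_T\sum_{j\in T}f_j(p^T)\le\sum_T(\beta(T)-|T|)=-6,\qquad\sum_{j\in S}f_j(p^S)=-1-\tfrac32\delta .$$

The trader's income is less than 5, so $\sum_j\rho_{jS}f_j(p^S)\le25\varepsilon$ for each $S$. Therefore

$$\sum_j\xi_j\cdot F_j\le-6(\delta-6\varepsilon)+5\kappa\delta\big(1+\tfrac32\delta\big)+125\varepsilon<-0.7\,\delta<0 .$$

By Theorem 1, $Z$ is not attainable. Goods with zero excess demand do not affect this sum. ∎

## 6. Acknowledgment

The model and the notion of reducibility are due to Gale [8]. The variables $(\lambda,\pi,q)$ are those of the complementarity formulation of Eaves [7]. His closing remark on extending the method for use in economic modeling prompted the present question.

That linear economies are gross substitute systems is due to Cheng [4]. Lemma 2 is a form of this fact, and a similar comparison appears in Garg and Végh [9]. The merging of visible goods is Hicks's composite commodity device. For unrestricted utilities, the Sonnenschein–Mantel–Debreu theorem [6] realizes every excess demand function on compact sets of positive prices.

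The closest earlier work is that of Sandomirskiy and Ushchev [14]. They describe the aggregates of linear consumers with fixed budgets and no hidden goods. They find that these exhaust the homothetic preferences with substitutes only when there are two goods. Here incomes depend on prices, hidden markets are allowed, and the function to be imitated need not come from a representative consumer. For indivisible goods, Ostrovsky and Paes Leme [13] and Husić, Loho, Smith, and Végh [10] show that certain natural constructions do not generate all gross substitute valuations.

The example owes its combinatorial core to Živný, Cohen, and Jeavons [16]. They showed that some submodular functions of four Boolean variables cannot be expressed by cuts with hidden variables, in contrast to the cubic case of Billionnet and Minoux [2]. The map $\Phi$ is modeled on their five-variable separating map. The families $\mathcal S$ and $\mathcal T$ are the two sides of Ingleton's inequality [11], and $2|S|-\beta(S)$ is the polymatroid of the Vámos matroid. What is added here is an index that makes this obstruction survive income effects and passage to limits.

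The separation argument in Theorem 1 follows the pattern of Blackwell [3] and of the duality used in [16]. The role of the index $\min(A_1,A_2)$ reflects the link between order preservation and $\ell^1$ contraction in Crandall and Tartar [5]. The preservation of supermodularity under maximization is from Topkis [15]. The basic functions of Section 4 were suggested by planar network descriptions of Gelfand–Tsetlin patterns and hives, as in [1].

## 7. Comments

Hidden goods cannot be dropped from Theorem 2. Without them, and away from ties, a linear trader's demand for good 1 at $p_1=1$ is her income times the indicator of an upper quadrant in $(p_2,p_3)$. So in any continuous limit $Z_1$ is supermodular in $(p_2,p_3)$. This fails for the gross substitute function $Z=(\nu/p_1,-p_2/\nu,-p_3/\nu)$, where $\nu=(p_2^2+p_3^2)^{1/2}$.

The theorems concern approximation, and the proofs give no bound on the number of traders or hidden goods needed for a given accuracy. Such a bound would say how large a problem Eaves's algorithm must solve in order to treat an attainable economy. It also remains open whether, for fixed $n\ge4$, condition $(*)$ need only be checked up to some bounded $K$.
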